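# Hebbian-Like Learning Rules for Incoherent Mixtures with More Sources than Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyvärinen and Oja showed that a neuron with a cubic Hebbian rule learns a basis vector of Independent Component Analysis when there are no more sources than sensors. We treat $n$ sources and $d$ sensors, with $n$ as large as $d^{3/2}$ up to logarithms. The data are sphered and i.i.d. in time, the sources have subexponential tails, and the largest modulus of their kurtoses is a given number $\kappa\ge n^{-10}$. The mixing matrix obeys an incoherence condition, which random matrices satisfy with high probability.

For any $k$ between $(n/d)^2\,\mathrm{polylog}\,n$ and $d$, a network of $O(k)$ neurons converges to the exact direction of a basis vector with probability at least $1-1/\log n$. It is close to its limit after $\tilde O(n^4/(\kappa^2kd))$ samples, each seen once. Conversely, for random mixing and certain weakly non-Gaussian sources ($\kappa\le n^{1-\eta}/M$), no one-pass algorithm with $M\ge n$ bits succeeds with $n^{4-\eta}/(\kappa^2M)$ samples.

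## 1 Introduction

In Independent Component Analysis (ICA), an observed vector $x\in\mathbb R^d$ is modelled as

$$x=\sum_{i=1}^n a_is_i=As,\tag{1}$$

where the sources $s_i$ are independent, with zero mean and unit variance. The columns $a_i$ are the *basis vectors*. The model is *overcomplete* if $n>d$, as is common in feature extraction. The sources then cannot in general be separated by linear filters, but the basis vectors may still be estimated.

The main theorem of Hyvärinen and Oja (1996) concerns sphered data with $n=d$. If some source has kurtosis of a prescribed sign, then, under the assumptions of stochastic approximation, the weight vector of a cubic Hebbian neuron converges to a basis vector.

Later work has quantified this result for $n\le d$. Rattray and Basalyga (2001) found a transient of order $d^3$. Li and Jordan (2021) proved error $\tilde O(\sqrt{d/t})$ after $\tilde O(d^4)$ steps, for sub-Gaussian sources of equal kurtosis. About $d^2$ samples suffice for a batch algorithm (Auddy and Yuan, 2023), and for a smoothed on-line rule when there is a single non-Gaussian direction (Ricci et al., 2025).

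For $n>d$, one-vector methods have guarantees when $n/d$ is bounded or the starting point is favourable (Anandkumar et al., 2015; Ge and Ma, 2017; Qu et al., 2020). Global guarantees for much larger $n$, up to about $d^2$ with fourth-order statistics, are known for batch algorithms (De Lathauwer et al., 2007; Goyal et al., 2014; Hopkins et al., 2019). These work with a stored tensor, sample or lifted basis. We know of no earlier global guarantee with $o(d^2)$ memory when $n/d$ grows polynomially.

Here we extend the Hebbian convergence theorem to incoherent mixtures of up to $d^{3/2}/\mathrm{polylog}\,d$ subexponential sources. Only one source needs a kurtosis that is not too small, and its sign need not be known. The memory can be as small as $\tilde O(n^2/d)$. For weakly non-Gaussian sources, the learning time has the optimal exponent at every memory size that the network admits.

This has a price. We use at least polylogarithmically many neurons, convergence has probability $1-1/\log n$ rather than one, and the final rate that we prove is only $t^{-1/9}$.

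Section 2 states the assumptions. Section 3 gives the learning rules and the convergence theorem, Section 4 gives the lower bound, and Section 5 concludes. The proofs are in the appendices.

## 2 Overcomplete ICA Using Kurtosis

### 2.1 Sphering and incoherence

We observe independent samples $x(1),x(2),\dots$ of (1). The data are *sphered*: $AA^T=I_d$. Put

$$\rho=n/d,\quad u_i=a_i/\|a_i\|,\quad G_{ij}=u_i^Tu_j,\quad \kappa_i=Es_i^4-3,\quad \kappa=\max_i|\kappa_i|.$$

Let $\ell=\log n$ and $\varepsilon=\ell^{-c}$, where $c$ is a large absolute constant. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\circ$ is the entrywise product.

We call $A$ *incoherent* if

$$\tfrac12\le\rho\|a_i\|^2\le2,\qquad |G_{ij}|\le \ell/\sqrt d\quad(i\ne j),\tag{2}$$

$$\big\|G\circ G-I-(\tfrac1d-\tfrac1n)\mathbf 1\mathbf 1^T\big\|_{op}\le\varepsilon.\tag{3}$$

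Every orthogonal matrix is incoherent. So are most overcomplete matrices in our range.

**Proposition 1** *Let $A$ consist of the first $d$ rows of a Haar-distributed orthogonal $n\times n$ matrix. If $\rho\le\varepsilon\sqrt d/\ell$ and $n$ is large, then $A$ is incoherent with probability at least $1-n^{-2}$.*

### 2.2 Cumulants and Hebbian averages

For a $d\times d$ matrix $W$, let $q_W(x)=x^TWx-\operatorname{tr}W$. Independence of the sources gives

$$\mathbf C(W):=E\{q_W(x)(xx^T-I)\}-W-W^T=\sum_i\kappa_i(a_i^TWa_i)\,a_ia_i^T.\tag{4}$$

Define $\hat{\mathbf C}(W)$ by replacing the expectation with an average over $N$ samples. *Every occurrence of $\hat{\mathbf C}$ uses a new block of samples.*

We only need products $\hat{\mathbf C}(UV^T)Z$, where $U,V,Z$ are $d\times k$ weight matrices. Their main term is the Hebbian product $x(Z^Tx)^T$ of input and output, modulated by the scalar $(U^Tx)^T(V^Tx)-\langle U,V\rangle$. Accumulating it takes $O(kd)$ stored numbers and $O(kd)$ operations per sample.

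## 3 Learning Rules for Overcomplete Mixtures

### 3.1 Introduction

When $n>d$, the $u_i$ are in general not even critical points of the kurtosis of $w^Tx$. Cardoso (1991) proposed looking instead for the rank-one matrices in the span of the $u_iu_i^T$. We use a compressed version of this span.

Draw a fixed $d\times k$ matrix $V$ with independent $N(0,1/k)$ entries, and put

$$v_i=V^Tu_i,\qquad R_i=u_iv_i^T,\qquad S=\operatorname{span}\{R_1,\dots,R_n\}.$$

The $R_i$ are nearly orthonormal, apart from a common component along $V$. As in the spectral methods of Hopkins et al. (2016), such a component must be damped. Define

$$P_\alpha U=U-\alpha\langle U,V\rangle V/\|V\|^2,\qquad P=P_{1-\rho^{-1/2}}.$$

The rules use the parameters

$$b=\frac{8\kappa}{\rho^2},\quad L=\lceil\varepsilon^{-2}\rceil,\quad h=\lceil\log_2n\rceil+1,\quad J=\lceil\ell^6\rceil,\quad N=\Big\lceil\frac{L^2d^3}{\varepsilon^2kb^2}\Big\rceil .$$

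### 3.2 Filtering the Weights

The elementary update is

$$\hat TU=b^{-1}P\big[\hat{\mathbf C}\big((PU)V^T\big)V\big].$$

A *sweep* starts from $Z=U$, repeats $Z\leftarrow Z-\hat T(\hat TZ)$ a total of $L$ times, and returns $U-Z$. The *filter* $\hat Q$ consists of $h$ successive sweeps. It suppresses components orthogonal to $S$, and nearly preserves those $R_i$ whose kurtosis is appreciable.

### 3.3 Selecting One Component

Draw independent standard Gaussian $d\times k$ matrices $X$ and $Y$. Compute, and then freeze,

$$U=P\hat QX.\tag{5}$$

Then repeat the following update $2J$ times:

$$Y\leftarrow \hat Q\,P_1\hat HP_1\,\hat Q\,Y,\qquad \hat H=b^{-1}\hat{\mathbf C}(UV^T).\tag{6}$$

The mean of $\hat H$ is a random combination $\sum_ic_iu_iu_i^T$. For $n=d$, its leading eigenvector is a basis vector. This is the familiar random contraction of a cumulant tensor. For $n\gg d$, the cross terms hide the basis vectors. The filters in (6) remove these terms, and $Y$ approaches the direction of the $R_i$ with the largest $|c_i|$.

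### 3.4 Removing the Bias

Let $[Y]_1$ be a best rank-one approximation of $Y$, scaled to unit norm. Set $R^{(0)}=[Y]_1$ and

$$R^{(j)}=\big[(\hat Q_jP+I-P)R^{(j-1)}\big]_1,\qquad j=1,2,\dots,\tag{7}$$

where $\hat Q_j$ is the filter with $L,N$ replaced by $4^jL,\ 2^{7j}N$. This alternation between a subspace and the rank-one matrices is related to the subspace power method of Kileel and Pereira (2019).

The output $w(t)$ is the unit left factor of the last $R^{(j)}$ completed by time $t$. Its sign is chosen to make its inner product with the preceding output non-negative.

### 3.5 Convergence

**Theorem 1** *There are absolute constants $c,C$ for which the following holds for every $K$ and all $n\ge n_0(K)$. Assume that*

*1) the samples are i.i.d. and sphered, and $A$ is incoherent;*

*2) $E\exp(|s_i|/K)\le2$ for all $i$, and $\kappa\ge n^{-10}$;*

*3) $(\rho/\varepsilon)^2\le k\le d$.*

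*Put $T_0=\ell^Cn^4/(\kappa^2kd)$. Rules (5)–(7) store $O(kd)$ numbers. With probability at least $1-1/\ell$, there are an index $i$ with $\kappa_i\ne0$ and a sign $\sigma$ such that*

$$\|w(t)-\sigma u_i\|\le\ell^{-1}(T_0/t)^{1/9}\qquad\text{for all }t\ge T_0.$$

Condition 1) makes the $R_i$ distinguishable. Condition 2) allows mixed signs, equal kurtoses and Gaussian sources. Condition 3) ensures that the cross terms left by the filters, which have size $\tilde O(\rho/\sqrt k)$, are small.

**Example 1.** If $n/d$ is polylogarithmic, then $\tilde O(d)$ weights and $\tilde O(d^3/\kappa^2)$ samples suffice.

**Example 2.** If $n=d^{1+a}$ with $0<a<1/2$, then $\tilde O(d^{1+2a})$ weights suffice. This is fewer than the entries of one covariance matrix. With $k=d$, the learning time falls to $\tilde O(n^4/(\kappa^2d^2))$.

## 4 Optimality of the Learning Time

A *one-pass learner with $M$ bits* has a state $S_t\in\{0,1\}^M$, with $S_0$ fixed. The state $S_t$ is drawn from a distribution that depends measurably on $t$, $S_{t-1}$ and $x(t)$. After $T$ samples the learner outputs a unit vector $w(S_T)$. Its computation is unrestricted.

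Let $\varphi$ be the standard normal density. For $0<\kappa\le1$,

$$p_\kappa(s)=\varphi(s)\big[1+\tfrac{\kappa}{24}(s^4-6s^2+3)\big]\tag{8}$$

is a density with mean zero, variance one and kurtosis $\kappa$.

**Theorem 2** *Fix $0<\eta<1$ and let $n$ be large. Suppose that*

$$\sqrt n\le d\le n\le M,\qquad n^{-10}\le\kappa\le\frac{n^{1-\eta}}M,\qquad T\le\frac{n^{4-\eta}}{\kappa^2M}.$$

*Let all sources have density (8), and let $A$ be the first $d$ rows of a Haar orthogonal matrix. Then every one-pass learner with $M$ bits satisfies*

$$\Pr\big\{\max_i|w^Tu_i|\ge n^\eta/\sqrt d\big\}\le1/n.$$

Rules (5) and (6) can be run with $\tilde O(kd)$ bits (Section A.6). Hence, for these sources and $(n^2/d)\,\mathrm{polylog}\,n\le M\le d^2$, the optimal number of samples for finding one basis vector is

$$n^{4+o(1)}/(\kappa^2M).$$

Within this range it does not depend on the number of sensors.

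The closest lower bounds we know concern a single hidden direction. Dudeja and Hsu (2024) also require a weak signal, and allow several passes. Pensia et al. (2027) treat strong signals in one pass. In our problem any $n-1$ columns of the orthogonal matrix determine the last one up to sign, so one cannot reduce to a single direction by revealing the others. We show instead that the learner cannot detect rotations of a few columns.

## 5 Conclusions

Modulated Hebbian updates can learn an exact basis direction of an incoherent overcomplete mixture of subexponential sources, with high probability, from sphered data. They need only $\tilde O(n^2/d)$ weights, and their learning time has the optimal exponent for weakly non-Gaussian sources.

We have not proved the lower bound for a fixed source distribution. We also do not know whether memory $n^2/d$ is necessary, or whether similar rules work beyond $n=d^{3/2}$.

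## References

Anandkumar, A., Ge, R., and Janzamin, M. (2015). Learning overcomplete latent variable models through tensor methods. *COLT*.

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Braverman, M., Garg, S., and Woodruff, D. (2020). The coin problem with applications to data streams. *FOCS*.

Cardoso, J.-F. (1991). Super-symmetric decomposition of the fourth-order cumulant tensor. *ICASSP*.

Chen, R., Gittens, A., and Tropp, J. (2012). The masked sample covariance estimator. *Information and Inference*, 1.

De Lathauwer, L., Castaing, J., and Cardoso, J.-F. (2007). Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Processing*, 55.

Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

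Ge, R. and Ma, T. (2017). On the optimization landscape of tensor decompositions. *NIPS*.

Goyal, N., Vempala, S., and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. *STOC*.

Hopkins, S., Schramm, T., and Shi, J. (2019). A robust spectral algorithm for overcomplete tensor decomposition. *COLT*.

Hopkins, S., Schramm, T., Shi, J., and Steurer, D. (2016). Fast spectral algorithms from sum-of-squares proofs. *STOC*.

Huang, D. and Tropp, J. (2021). Nonlinear matrix concentration via semigroup methods. *Electronic J. Probability*, 26.

Hyvärinen, A. and Oja, E. (1996). Simple neuron models for independent component analysis. *Int. J. Neural Systems*, 7.

Kileel, J. and Pereira, J. (2019). Subspace power method for symmetric tensor decomposition. arXiv:1912.04007.

Li, C. J. and Jordan, M. (2021). Stochastic approximation for online tensorial independent component analysis. arXiv:2012.14415.

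O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pensia, A., Gupta, D., Verchand, K., Sharan, V., and Vedantam, A. (2027). Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

Qu, Q., Zhai, Y., Li, X., Zhang, Y., and Zhu, Z. (2020). Geometric analysis of nonconvex optimization landscapes for overcomplete learning. *ICLR*.

Rattray, M. and Basalyga, G. (2001). Scaling laws and local minima in Hebbian ICA. *NIPS*.

Ricci, F., Bardone, L., and Goldt, S. (2025). Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions. arXiv:2503.23896.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.*, 5.

## A Appendix: Proofs of Theorem 1 and Proposition 1

The symbols $\lesssim$ and $\tilde O$ hide powers of $\ell$ whose exponents do not depend on $c$. We choose $c$ last, so any quantity $\tilde O(\sqrt\varepsilon)$ can be made smaller than a prescribed negative power of $\ell$. An event is *overwhelming* if its complement has probability smaller than every power of $1/n$. Unless a probability is stated, estimates hold on overwhelming events, conditionally on earlier blocks.

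### A.1 Sampling errors

We use two inequalities. For $p\ge2$, Whittle (1960) gives

$$\|s^TWs-\operatorname{tr}W\|_{L^p}\le Cp\max_i\|s_i\|_{L^{2p}}^2\|W\|.$$

Since $\|A^TWA\|=\|W\|$, this implies $\|q_W\|_{L^p}\le C_Kp^3\|W\|$.

For independent centered symmetric $D\times D$ matrices and $p\ge2+2\log D$, the matrix Rosenthal inequality (Chen et al., 2012, with symmetrization) gives

$$\Big(E\big\|\textstyle\sum X_a\big\|_{op}^p\Big)^{1/p}\le C\sqrt p\,\big\|\textstyle\sum EX_a^2\big\|_{op}^{1/2}+Cp\big(E\max_a\|X_a\|_{op}^p\big)^{1/p}.\tag{9}$$

Let $\mathcal E$ be a linear map from a Euclidean space, with orthonormal basis $(f_a)$, to symmetric matrices of size $n^{O(1)}$. Put $\sigma(\mathcal E)^2=\|\sum_a\mathcal E(f_a)^2\|_{op}$. Call a random vector $\xi$ *flat at level $\nu$* if, for each fixed $\mathcal E$, the event $\|\mathcal E(\xi)\|_{op}\lesssim\nu\sigma(\mathcal E)$ is overwhelming.

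Levels add under sums. A fixed linear map $\mathcal A$ multiplies the level by at most $\|\mathcal A\|_{op}$. By symmetric dilation, flatness also implies

$$\|\mathcal A\xi\|\lesssim\nu\|\mathcal A\|_{HS}.\tag{10}$$

A standard Gaussian vector is flat at level 1, by (9).

**Lemma 1** *For fixed $W$, the error $\hat{\mathbf C}(W)-\mathbf C(W)$ is flat at level $\|W\|/\sqrt N$.*

*Proof.* Let $\xi$ be one centered summand. Then $\langle\xi,W'\rangle=q_Wq_{W'}-Eq_Wq_{W'}$ has $L^p$ norm at most $C_Kp^6\|W\|\|W'\|$. So the covariance of $\xi$ is at most $C_K\|W\|^2I$, which gives
$$\|E\mathcal E(\xi)^2\|_{op}\le C_K\|W\|^2\sigma(\mathcal E)^2.$$
Also $\|\mathcal E(\xi)\|_{op}\le\sigma(\mathcal E)\|\xi\|$, and $\|\xi\|$ has $L^p$ norm at most $C_Kp^6d\|W\|$. Apply (9) with $p=\ell^2$, using $d^2\le N\le n^{O(1)}$, and then Markov's inequality. ∎

### A.2 Geometry of the subspace

Let $\Pi$ be the orthogonal projection onto $S$. Sphering gives $V=\sum_l\|a_l\|^2R_l\in S$. Thus every $P_\alpha$ commutes with $\Pi$, and the matrices $\phi_l=PR_l$ span $S$. Write $\Phi y=\sum_ly_l\phi_l$.

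By (2) and Gaussian concentration,

$$\sum_lu_lu_l^T\preceq2\rho I,\qquad\|V\|_{op}^2\lesssim \frac dk,\qquad\Big\|\sum_lv_lv_l^T\Big\|_{op}\lesssim\frac nk,\tag{11}$$

$$|v_i^Tv_j-G_{ij}|\lesssim k^{-1/2},\qquad\big|\|V\|^2/d-1\big|\lesssim k^{-1/2}.\tag{12}$$

**Lemma 2** *(a) $\|\Phi^T\Phi-I\|_{op}\lesssim\varepsilon$. Moreover, for every $Z$, $\|\Pi Z\|^2$ is at most both $2\sum_l\langle\phi_l,Z\rangle^2$ and $2\sum_l\langle R_l,Z\rangle^2$.*

*(b) If $Z=u_ir^T+zv_i^T$ with $r\perp v_i$ and $z\perp u_i$, then $\|\Pi Z\|\lesssim\sqrt{\rho/k}\,\|Z\|$.*

*Proof.* (a) Since $\langle R_i,V\rangle=\|v_i\|^2$,

$$\langle\phi_i,\phi_j\rangle=G_{ij}v_i^Tv_j-(1-1/\rho)\|v_i\|^2\|v_j\|^2/\|V\|^2.$$

The first matrix on the right is $k^{-1}\sum_aD_aGD_a$. Here $D_a=\operatorname{diag}(u_i^Tg_a)$, and the $g_a$ are the columns of $\sqrt kV$. Its mean is $G\circ G$. Since $\|G\|_{op}\le2\rho$, inequality (9) bounds its deviation by $\tilde O(\rho/\sqrt k)$.

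By (12), the second matrix is within $\tilde O(\rho/\sqrt k)$ of $(1/d-1/n)\mathbf 1\mathbf 1^T$. Now use (3) and $\rho/\sqrt k\le\varepsilon$. The Gram matrix of the $R_l$ dominates that of the $\phi_l$, so both dominate $I/2$. This gives the bounds on $\Pi Z$.

(b) The number $\langle R_l,Z\rangle=G_{li}v_l^Tr+(u_l^Tz)(v_l^Tv_i)$ vanishes for $l=i$. By (2), (11) and (12),

$$\sum_l\langle R_l,Z\rangle^2\lesssim\frac1d\cdot\frac nk\|r\|^2+\frac\rho k\|z\|^2\lesssim\frac\rho k\|Z\|^2.$$

Apply (a). ∎

We fix a matrix $V$ with these properties from now on.

### A.3 The filter

By (4), the mean of $\hat T$ is $T=\Phi\Gamma\Phi^T$. Here $\Gamma$ is diagonal, with entries $\gamma_l=\kappa_l\|a_l\|^4/b$. We have $1/32\le\max_l|\gamma_l|\le1/2$, so $\|T\|_{op}\le1$.

Put $Q_0=I-(I-T^2)^L$ and $Q=Q_0^h$. Then $0\preceq Q\preceq\Pi$. Furthermore, $\gamma_l\phi_l=T\Phi(\Phi^T\Phi)^{-1}e_l$, and

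$$\|(I-Q)T\|_{op}\le h\sup_{|z|\le1}|z|(1-z^2)^L\le h/\sqrt L.$$

Consequently

$$|\gamma_l|\,\|(I-Q)\phi_l\|\le2h/\sqrt L\lesssim\varepsilon.\tag{13}$$

**Lemma 3** *For fixed $Z$, the error $\xi=\hat QZ-QZ$ is flat at level $\varepsilon\|Z\|/\sqrt{dk}$, and*

$$\|\xi\|\lesssim\varepsilon\big(\|\Pi Z\|+\sqrt{\rho/k}\,\|Z\|\big).$$

*Proof.* By Lemma 1 and (11), the error of $\hat T$ on an input of unit norm is flat at level

$$\frac{d}{kb\sqrt N}\le\frac{\varepsilon}{L\sqrt{dk}}.$$

Its norm is therefore $\tilde O(\varepsilon/L)$. Within a sweep, $2L$ such errors propagate through deterministic contractions. By induction the intermediate norms stay below twice the norm of the input. So the successive sweeps satisfy

$$Z_{a+1}=Q_0Z_a+\xi_a,\qquad Z_0=Z,$$

with $\xi_a$ flat at level $\varepsilon\|Z_a\|/\sqrt{dk}$. It follows that $\|Z_a\|\le2\|Z\|$ for $a\le h$, and that the accumulated error is flat as claimed.

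By (10), the part of the accumulated error lying in $S$ has norm $\tilde O(\varepsilon\sqrt{\rho/k}\,\|Z\|)$ after every sweep. Outside $S$,

$$\|(I-\Pi)Z_{a+1}\|\le\|\xi_a\|\le\tilde O(\varepsilon)\|Z_a\|\le\tfrac12\|Z_a\|.$$

Iterating, and using $2^{1-h}\le\sqrt{\rho/k}$, gives $\|Z_{h-1}\|\lesssim\|\Pi Z\|+\sqrt{\rho/k}\,\|Z\|$. Apply the last display once more, with $a=h-1$. ∎

### A.4 The modulating weights

For $U$ as in (5), the mean of $\hat H$ is

$$H=\sum_lc_lu_lu_l^T,\qquad c_l=\gamma_l\langle\hat QX,\phi_l\rangle.$$

Let $H$ act on $d\times k$ matrices by left multiplication. Put $\mathcal H=P_1HP_1$, $F=Q\mathcal HQ$ and $\theta=\ell^{-4}$. Write $\bar R_l=R_l/\|R_l\|$, and let $f\otimes f$ denote the map $Y\mapsto\langle f,Y\rangle f$.

**Lemma 4** *With probability $1-O(\ell^{-2})$, we have $\|U\|\lesssim\sqrt n$, $\|H\|_{op}\lesssim\sqrt\rho$ and $\|\Pi\mathcal H\Pi\|_{op}\lesssim1$. Moreover, there is an index $i$ with $|\gamma_i|\gtrsim1$ and $\lambda:=|c_i|\gtrsim1$ such that, for $f=\bar R_i$,*

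$$\|F-c_if\otimes f-F_0\|_{op}\lesssim\sqrt\varepsilon.$$

*Here $F_0$ is symmetric, $F_0f=0$, and $\|F_0\|_{op}\le(1-\theta)\lambda$.*

*Proof.* We have $\|X\|\lesssim\sqrt{dk}$ and $\|\Pi X\|\lesssim\sqrt n$. Lemma 3 then gives $\|U\|\lesssim\sqrt n$, and shows that $\hat QX-QX$ is flat at level $\varepsilon$. Hence the vector $(c_l)$ is flat at level 1. Testing it with $\mathcal E(e_l)=u_lu_l^T$ gives $\|H\|_{op}\lesssim\sqrt\rho$.

*The largest coefficient.* The vector $g=(\Phi^T\Phi)^{-1/2}\Phi^TX$ is standard Gaussian. By Lemma 2(a), (13) and the flatness of the error,

$$c_l=\gamma_lg_l+\tilde O(\varepsilon)\quad\text{for all }l.\tag{14}$$

With probability $1-O(\ell^{-2})$, all $|g_l|\le\ell$ and $\max_l|\gamma_lg_l|\ge\ell^{-2}/32$. So the maximizing index $i$ has $|\gamma_i|\ge\ell^{-3}/32$. With probability $1-O(\ell^{-2})$ we also have

$$\max_{l\ne i}|\gamma_lg_l|\le(1-2\theta)|\gamma_ig_i|.\tag{15}$$

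To see this, fix $i$ with $\gamma_i\neq0$, condition on the other coordinates, and let $a=\max_{l\ne i}|\gamma_lg_l|/|\gamma_i|$. The hazard rate of $|g_i|$ at $y$ is at most $y+1$. So for $a\le\ell$,

$$\Pr\{a<|g_i|<a/(1-2\theta)\}\le12\theta\ell^2\Pr\{|g_i|>a\}.$$

The events on the right are disjoint for different $i$. Averaging and summing proves (15).

*The cross terms.* Let $D_lY=u_lu_l^TY-\langle\bar R_l,Y\rangle\bar R_l$. Then $D_lY=u_lr^T$, where $r$ is the part of $Y^Tu_l$ orthogonal to $v_l$. Lemma 2(b) and (11) give

$$\sum_l\|\Pi D_lY\|^2\lesssim\frac\rho k\sum_l\|Y^Tu_l\|^2\lesssim\varepsilon^2\|Y\|^2.$$

Thus the map $\mathcal E(e_l)=\Pi D_l\Pi$ has $\sigma(\mathcal E)\lesssim\varepsilon$. Flatness now yields, in operator norm,

$$\Pi\mathcal H\Pi=\sum_lc_l\,(P_1\bar R_l)\otimes(P_1\bar R_l)+\tilde O(\varepsilon).$$

Since $P_1R_l=P_1\phi_l$, Lemma 2(a) and (12) show that $\sum_l(P_1\bar R_l)\otimes(P_1\bar R_l)\preceq(1+\tilde O(\varepsilon))I$. In particular $\|\Pi\mathcal H\Pi\|_{op}\lesssim1$. With $y_l=QP_1\bar R_l$, we obtain

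$$F=\sum_lc_l\,y_l\otimes y_l+\tilde O(\varepsilon),\qquad\sum_ly_l\otimes y_l\preceq(1+\tilde O(\varepsilon))I.$$

The component of $R_i$ along $V$ has norm $\tilde O(d^{-1/2})$. Together with (13), this gives $\|y_i-f\|\lesssim\varepsilon$. It follows that $\sum_{l\ne i}\langle y_l,f\rangle^2\lesssim\varepsilon$.

Let $F_0$ be the compression of $\sum_{l\ne i}c_l\,y_l\otimes y_l$ to $f^\perp$. The compression changes this operator by $\tilde O(\sqrt\varepsilon)$, and (14) and (15) give the bound on its norm. ∎

### A.5 Convergence of rule (6)

Condition on $U$ satisfying Lemma 4. Let $\hat F$ be the random linear map in (6).

**Lemma 5** *For fixed $Y$, $\|\hat FY-FY\|\lesssim\varepsilon\|Y\|$.*

*Proof.* Take $\|Y\|=1$. Write $\hat QY=QY+\xi$, $Z=P_1\hat QY$ and $\hat H=H+\Xi$. The input to the second filter is

$$Z'=\mathcal HQY+\mathcal H\xi+P_1\Xi Z.$$

We have $\|\Pi\mathcal H\|_{HS}\lesssim\sqrt{n\rho}$. So Lemma 3 and (10) give $\|\Pi\mathcal H\xi\|\lesssim\varepsilon\rho/\sqrt k$.

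By Lemma 1, $\Xi$ is flat at level $\sqrt{nd/k}/(b\sqrt N)\le\varepsilon\sqrt{\rho/d}$. Hence $\|\Xi Z\|\lesssim\varepsilon\sqrt\rho$. Lemma 2(a), (10) and (11) also give

$$\|\Pi\Xi Z\|\lesssim\varepsilon\sqrt{\rho/d}\,\Big(\sum_l\|Zv_l\|^2\Big)^{1/2}\lesssim\varepsilon\rho/\sqrt k.$$

Therefore $\Pi Z'=\Pi\mathcal HQY+\tilde O(\varepsilon)$, $\|\Pi Z'\|\lesssim1$ and $\|Z'\|\lesssim\sqrt\rho$. Apply Lemma 3 to $Z'$. ∎

Write an iterate as $Y=pf+Y^\perp$, with $Y^\perp\perp f$. By Lemmas 4 and 5, its successor is $c_ipf+F_0Y^\perp$ plus an error of norm at most $\delta\lambda\|Y\|$. Here $\delta=\tilde O(\sqrt\varepsilon)\le\theta/100$. Put $\tau=\|Y^\perp\|/|p|$. There are two cases.

1. If $\tau\le1$, then $|p'|\ge(1-2\delta)\lambda|p|$ and $\tau'\le(1-\theta/2)\tau+3\delta\le1$.
2. If $\tau>1$, then $\|Y'\|\le(1-\theta/4+\delta)\lambda\|Y\|$.

Let $\mathcal G$ be the product of the first $J$ maps $\hat F$. Case 1, applied to the trajectory started from $f$, gives $|\langle f,\mathcal Gf\rangle|\ge((1-2\delta)\lambda)^J$. The actual starting matrix $Y_0$ is Gaussian and independent of $\mathcal G$. So, with probability $1-O(\ell^{-2})$,

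$$\|\mathcal GY_0\|\ge|\langle f,\mathcal GY_0\rangle|\ge\ell^{-2}((1-2\delta)\lambda)^J.$$

Since $\theta J\ge\ell^2$ and $\|Y_0\|\lesssim n$, this is incompatible with $J$ consecutive steps in case 2. The trajectory therefore enters case 1 and stays there. After the remaining $J$ steps, $\tau\lesssim\sqrt\varepsilon$.

### A.6 Convergence of rule (7)

If $a\ge1/2$ and $\|\Delta\|$ is small, a best rank-one approximation of $af+\Delta$ lies within $2\|\Delta\|$ of $af$. Hence

$$\|[af+\Delta]_1-f\|\le8\|\Delta\|.\tag{16}$$

Changing the sign of $f$ if necessary, the errors $e_j=\|R^{(j)}-f\|$ thus satisfy $e_0\lesssim\sqrt\varepsilon$.

Let $\mathcal B_j$ be the mean of $\hat Q_jP+I-P$. Then $\mathcal B_j=\mathcal B_j\Pi$ and $\|\mathcal B_j\|_{op}\le2$. By (13), with $4^jL$ in place of $L$, we have $\|\mathcal B_jf-f\|\lesssim\varepsilon2^{-j}$.

Repeat Lemmas 1 and 3 with $p=(\ell+j)^2$. The ratio $L/\sqrt N$ has been multiplied by $2^{-3j/2}$, so the sampling error at step $j$ is $\tilde O(\varepsilon2^{-j})$, uniformly in $j$. The failure probabilities are $O(hL4^je^{-(\ell+j)^2})$, so these bounds hold for all $j$ on one overwhelming event.

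Split each factor of $R^{(j-1)}$ into its parts parallel and orthogonal to $u_i$ or $v_i$. This gives $R^{(j-1)}=af+Z+Z'$, where $a=1-e_{j-1}^2/2$, the matrix $Z$ has the form in Lemma 2(b), $\|Z\|\le e_{j-1}$ and $\|Z'\|\le e_{j-1}^2$. By (16) and induction,

$$e_j\le\tilde O(\varepsilon)(e_{j-1}+2^{-j})+16e_{j-1}^2\le\tfrac14e_{j-1}+\tilde O(\varepsilon)2^{-j}.$$

So $e_j\lesssim\sqrt\varepsilon\,2^{-j}$. The left factor of $R^{(j)}$ lies within $2e_j$ of $\pm u_i$, and our convention keeps the sign fixed.

Rules (5) and (6) use $O(JhLN)$ samples, and step $j$ of (7) uses $2hLN2^{9j}$. For a suitable $C$, step $j$ is therefore complete by time $2^{9j}T_0$. Taking $c$ large proves Theorem 1. ∎

*Precision.* Rules (5) and (6) consist of polylogarithmically many block updates. On an overwhelming event, their intermediate norms and local Lipschitz constants are at most $\exp(\mathrm{polylog}\,n)$. On the event used above, the final $Y$ has norm at least $\exp(-\mathrm{polylog}\,n)$. Polylogarithmically many bits per number therefore change its direction negligibly.

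### A.7 Proof of Proposition 1

Let $\Sigma=A^TA$, a uniformly random projection of rank $d$. Its diagonal entries have beta distributions. Given $\Sigma_{ii}=p$, the rest of column $i$ is uniform on a sphere of radius $\sqrt{p(1-p)}$. With probability $1-n^{-3}$ this gives (2), together with $\rho\Sigma_{ii}=1+O(\sqrt{\ell/d})$ for all $i$.

Put $f=\Sigma\circ\Sigma$. We have

$$E\Sigma_{11}^2=\frac{d(d+2)}{n(n+2)},\qquad E\Sigma_{12}^2=\frac{d(n-d)}{n(n-1)(n+2)}.$$

Hence $\rho^2Ef$ is within $O(1/d)$ of $I+(1/d-1/n)\mathbf 1\mathbf 1^T$ in operator norm.

For a smooth symmetric-matrix-valued function on $SO(n)$ and an integer $q\ge1$, Huang and Tropp (2021) prove

$$\big(E\operatorname{tr}(f-Ef)^{2q}\big)^{1/2q}\le C\sqrt{q/n}\,\Big(E\operatorname{tr}\big(\textstyle\sum_{a<b}(\partial_{ab}f)^2\big)^q\Big)^{1/2q}.$$

Here $\partial_{ab}$ differentiates along the rotation in the coordinate plane $(a,b)$. In our case, with $r_j=\Sigma_{aj}\Sigma_{bj}$,

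$$\partial_{ab}f=\pm2\big[(e_a-e_b)r^T+r(e_a-e_b)^T\big].$$

Let $p_*=\max_i\Sigma_{ii}$. Then $\sum_{a,b}(r^Ty)^2=y^Tfy\le p_*\|y\|^2$ and $\sum_b\|r\|^2\le p_*^2$. So $\sum(\partial_{ab}f)^2\preceq Cp_*I$.

Take $q=\lceil\ell\rceil$, for which $Ep_*^q\le(C/\rho)^q$. With probability $1-n^{-3}$, we get $\rho^2\|f-Ef\|_{op}\le C\rho\sqrt{\ell/d}$. Normalizing the columns turns $\rho^2f$ into $G\circ G$, at a cost of the same order, because $\|f\|_{op}\le p_*$. This proves (3). ∎

## B Appendix: Proof of Theorem 2

The notation of Appendix A is not used here. Let $B$ be the Haar matrix, with columns $b_i$. We give the learner the whole vector $Bs$, whose law we call $P_B$. This law is unchanged by signed permutations of the columns.

Pad $w$ with zeros, so that $w^Ta_i=w^Tb_i$. With overwhelming probability, all $\|a_i\|^2\ge d/(2n)$. By exchangeability, it suffices to prove

$$\Pr\{|w^Tb_1|\ge n^{(\eta-1)/2}\}\le2n^{-3}.\tag{17}$$

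Put $\zeta=n^{-\eta/24}$, and note that $T\le n^{23}$. Fix a multiple of four $m\ge8$, to be chosen last as a function of $\eta$. Constants $C$ may depend on $m$. Matrices in $O(m)$ act on the first $m$ columns of $B$.

### B.1 A finite set of rotations

Divide $\{1,\dots,m\}$ into blocks of four. Let $H_j^+$ and $H_j^-$ be orthogonal matrices that equal the identity outside block $j$. On that block their columns are, up to sign, the vectors $\frac12(\pm1,\pm1,\pm1,\pm1)^T$ with an even, respectively odd, number of minus signs. Changing the sign of one coordinate of the block exchanges these two frames.

Let $\mathcal P$ be the space of polynomials of degree at most $4m$ on $O(m)$ that are invariant under signed permutations of the columns.

**Lemma 6** *There is a finite set $\mathcal F_0\subset O(m)$ such that, for all $\Lambda\in\mathcal P$ and $z\in\mathbb R^m$,*

$$\max\Lambda-\min\Lambda\le C\max_{R\in\mathcal F_0}\min_j|\Lambda(RH_j^+)-\Lambda(RH_j^-)|,\tag{18}$$

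$$\|z\|\le C\max_{R\in\mathcal F_0}\min_i|(R^Tz)_i|.\tag{19}$$

*Proof.* Suppose that $\Lambda(RH_j^+)=\Lambda(RH_j^-)$ on $SO(m)$. Let $D$ change one sign in block $j$. Replacing $R$ by $RD$ extends the identity to $O(m)$. So the closed group of right symmetries of $\Lambda$ contains the reflection $(H_j^+)^{-1}DH_j^+$.

Conjugating by signed permutations, the group contains the reflections in $\frac12(1,1,1,1,0,\dots)$ and $\frac12(0,1,1,1,1,0,\dots)$. Their product is a rotation whose angle has cosine $1/8$. It has infinite order, since $1/4$ is not an algebraic integer. The Lie algebra of the group is thus non-zero. Signed permutations act irreducibly on the antisymmetric matrices, so the group is all of $O(m)$, and $\Lambda$ is constant.

For non-constant $\Lambda$, each difference in (18) is therefore a non-zero analytic function on $SO(m)$. Some $R$ makes all of them non-zero. Compactness of the unit sphere of $\mathcal P$ modulo constants gives (18). The same compactness argument gives (19). ∎

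Let $\mathcal F$ consist of $I$, the elements $R$ of $\mathcal F_0$, and all the products $RH_j^\pm$.

### B.2 Comparing the rotations

Let $K_s^a$ be the transition matrix of the learner at time $s$ under $P_{Ba}$. For a start in state $u$ at time $r$, define the row vectors

$$k_t^a=e_u^TK_{r+1}^a\cdots K_t^a,\qquad q_t=\min_{a\in\mathcal F}k_t^a.$$

Minima and inequalities are entrywise. Let $Q_{r,t}$ be the matrix whose row $u$ is $q_t$, and let $\pi_r=Q_{0,r}(S_0,\cdot)$. Then

$$Q_{r,s}Q_{s,t}\le Q_{r,t},\qquad\pi_rQ_{r,s}\le\pi_s.\tag{20}$$

A *control* is a sequence of row vectors with $|c_s|\le q_s$. For $a,b,b'\in\mathcal F$, its *response* is

$$y_t^a[b,b']=\sum_{s=r}^{t-1}c_s(K_{s+1}^b-K_{s+1}^{b'})K_{s+2}^a\cdots K_t^a.$$

To measure the failure of an inequality between row vectors, take the $\ell^1$ norm of its violation, maximize over controls, and average with $E_B\sum_u\pi_r(u)$. The inequality holds *up to $\delta$* if the result is at most $\delta$.

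Let $\delta(\tau,\lambda)$ be the least number up to which

$$k_t^a\le(1+\lambda)q_t,\qquad|y_t^a[b,b']|\le\lambda q_t\tag{21}$$

hold for all $a,b,b'$ and all $r\le t\le\min(r+\tau,T)$.

Consider a single step. If the projection of the sample onto the first $m$ columns has norm at most $\ell$, the densities of the $P_{Ba}$ agree within a factor $1+C\kappa\ell^4$. The remaining samples have probability at most $Ce^{-\ell^2/4}$. Hence

$$\delta(1,\zeta^4)\le Ce^{-\ell^2/4}.\tag{22}$$

### B.3 The memory bound

**Lemma 7** *For $a\in\mathcal F_0$, the inequality $\min_j|y_t^a[aH_j^+,aH_j^-]|\le\zeta^6k_t^a$ holds up to $T\zeta^m$.*

*Proof.* The matrix $Ba$ is Haar, and $\pi_r$ is dominated by the law of $S_r$ under $P_{Ba}$. So we may take $a=I$, and draw $u$ from its true law.

For a set $\mathcal I$ of four columns, let $\psi_{\mathcal I}=d(P_{BH^+}-P_{BH^-})/dP_B$, with $H^\pm$ acting on those columns. It is a symmetric function of the four sources, and it is odd in each of them. Set it to zero whenever one of these sources exceeds $\ell$ in modulus. This changes responses by at most $CTe^{-\ell^2/4}$ in $\ell^1$, and makes $|\psi_{\mathcal I}|\le\alpha:=C\kappa\ell^4\le1$.

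Let $(g_{\mathcal I})$ be a unit vector, and put $F=\alpha^{-1}\sum g_{\mathcal I}\psi_{\mathcal I}$. Given the moduli of the sources, $F$ is a homogeneous polynomial of degree four in independent signs, with $L^2$ norm at most one. Bonami's inequality (O'Donnell, 2014) gives $\|F\|_{L^p}\le p^2$ for $p\ge2$. Also $|F|\le n^2$. So for $j\ge2$,

$$E|F|^j\le n^{j-2}E|F|^{j/2+1}\le C^jj!\,n^{j-2}.$$

Thus $\log Ee^{\vartheta F}\le C\vartheta^2$ for $0<\vartheta\le1/(Cn)$. The variational inequality for relative entropy now gives, for every law $\nu$ of one sample,

$$\|(E_\nu\psi_{\mathcal I})_{\mathcal I}\|_2\le\alpha\big(\mathrm{KL}(\nu\|P_B)/\vartheta+C\vartheta\big).\tag{23}$$

Fix a final state $v$. Let $\nu_s$ be the law of sample $s+1$ given $S_s$ and $S_t=v$. For every control, the response to $\psi_{\mathcal I}$ at $v$ is at most $k_t(v)\Gamma_{\mathcal I}(v)$ in modulus, where

$$\Gamma_{\mathcal I}(v)=\sum_sE\big[\,|E_{\nu_s}\psi_{\mathcal I}|\ \big|\ S_t=v\big].$$

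Let $h_s=\Pr\{S_t=v\mid S_s\}$. Conditioning on $S_t=v$ multiplies the joint law of the next sample and state by $h_{s+1}/h_s$. Data processing and telescoping give

$$\sum_sE[\mathrm{KL}(\nu_s\|P_B)\mid S_t=v]\le\log(1/k_t(v)).$$

This is a pointwise form of the chain rule used by Braverman et al. (2020).

States with $k_t(v)<4^{-M}$ have total mass at most $2^{-M}$. For any other state, sum (23) over $s$ and optimize $\vartheta$. The root mean square of $\Gamma_{\mathcal I}(v)$ over the $\binom n4$ sets is then at most

$$C\kappa\ell^4\big(\sqrt{TM}/n^2+M/n\big)\le C\ell^4\zeta^{12}.$$

So at most a fraction $\zeta^{10}$ of the sets have $\Gamma_{\mathcal I}(v)>\zeta^6$.

Permuting the columns of $B$ does not change the law of the data. We may therefore regard our $m/4$ blocks as uniformly random disjoint sets, independent of $(B,u,v)$. All of them are exceptional with probability at most $(2\zeta^{10})^{m/4}$. Since $\Gamma_{\mathcal I}\le T$ always, the lemma follows. ∎

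### B.4 Induction over time scales

**Lemma 8** *For integers $1\le h\le1/\lambda$,*

$$\delta(h\tau,9h\lambda)\le CT^2\delta(\tau,\lambda),\tag{24}$$

$$\delta\big(\tau,C(\zeta^6+\lambda^2)\big)\le CT\big(\delta(\tau,\lambda)+\zeta^m\big).\tag{25}$$

*Proof.* Write $\delta=\delta(\tau,\lambda)$. Stochastic matrices do not increase $\ell^1$ errors.

For (24), cut the interval at times $r=r_0<r_1<\cdots$ into at most $\min(h,T)$ pieces of length at most $\tau$. Apply the first part of (21) to the pieces in order. By (20), the errors on piece $l$ are averaged with weights at most $3\pi_{r_l}$. So for $r_l\le s\le r_{l+1}$, up to $CT\delta$,

$$k_s^a\le(1+2h\lambda)\,q_{r_l}Q_{r_l,s}\le(1+2h\lambda)q_s.\tag{26}$$

Up to the same error, a control satisfies $|c_s|\le3q_{r_l}Q_{r_l,s}$. After clipping to this bound, it is a combination of controls started in the states $u'$ at time $r_l$, with weights $3q_{r_l}(u')$.

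By the second part of (21), the contribution of piece $l$ to the response is then at most $3\lambda q_{r_{l+1}}K^a_{r_{l+1}+1}\cdots K_t^a\le3\lambda k_t^a$. Sum over the pieces and use (26). All the errors total at most $CT^2\delta$.

For (25), fix a control. The recursion $y^a_{s+1}=y_s^aK^a_{s+1}+c_s(K^b_{s+1}-K^{b'}_{s+1})$ gives

$$y_t^{a'}-y_t^a=\sum_sy_s^{a'}(K_{s+1}^{a'}-K_{s+1}^a)K_{s+2}^a\cdots K_t^a.$$

Up to $\delta$ at each time, $y_s^{a'}$ is $\lambda$ times a control. Therefore

$$|y_t^{a'}-y_t^a|\le\lambda^2q_t\quad\text{up to }CT\delta.\tag{27}$$

For each state $v$, the form of the density (8) shows that

$$\Lambda_v(R)=\sum_s\big(c_sK_{s+1}^RK_{s+2}^a\cdots K_t^a\big)(v)$$

belongs to $\mathcal P$. Moreover $y_t^a[b,b'](v)=\Lambda_v(b)-\Lambda_v(b')$. Apply (18), and use (27) to replace the superscript $a$ by $R$. Then apply Lemma 7 and the bound $k_t^R\le2q_t$ from (21). Up to $CT(\delta+\zeta^m)$, we obtain

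$$|y_t^a[b,b']|\le C\max_{R\in\mathcal F_0}\min_j|y_t^R[RH_j^+,RH_j^-]|+C\lambda^2q_t\le C(\zeta^6+\lambda^2)q_t.$$

Finally, $k_t^b-k_t^a$ is the expression $y_t^a[b,a]$ with $c_s=k_s^b$. Up to $\delta$ at each time, this sequence is twice a control. So the same bound holds for $k_t^a-q_t=\max_b(k_t^a-k_t^b)$. ∎

Start from (22). Alternate (24), with $h=\lfloor1/\zeta\rfloor$, and (25). Each round multiplies $\tau$ by $h$. It takes $\lambda$ from $\zeta^4$ to at most $9\zeta^3$, and then back to $C\zeta^6\le\zeta^4$.

At most $600/\eta$ rounds are needed to reach $T$, and this number does not depend on $m$. Thus $\delta(T,\zeta^4)\le Cn^{C'}\zeta^m$, where $C'$ depends only on $\eta$. For large $m$ this is at most $n^{-3}$. In particular, the law of $S_T$ under $P_B$ is at most $2\pi_T$, up to average mass $n^{-3}$.

### B.5 The output

Let $\vartheta=n^{(\eta-1)/2}$, and suppose that $|w^Tb_1|\ge\vartheta$. By (19), there is an $R\in\mathcal F_0$ such that $w$ has inner product at least $\vartheta/C$ in modulus with each of the first $m$ columns of $BR$.

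A unit vector has this property for at most $C^2/\vartheta^2$ columns. When the learner runs under $P_{BR}$, the columns of $BR$ are exchangeable given its output. So under that law the event has probability at most $(C^2n^{-\eta})^m$. Since $\pi_T$ is dominated by the law of $S_T$ under each $P_{BR}$,

$$\Pr\{|w^Tb_1|\ge\vartheta\}\le n^{-3}+2|\mathcal F_0|(C^2n^{-\eta})^m.$$

Choosing also $m>4/\eta$ gives (17) for large $n$, and proves Theorem 2. ∎
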